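\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,float}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Semismooth Newton-Type Methods With and Without\\
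the Local Error Bound Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
We ask which semismooth systems $F(y)=0$ in $n$ unknowns can be solved at a
superlinear rate. Call a solution a \emph{vertex} if the directional
derivative of $F$ there is not translation invariant along any line. We give a
randomized Newton-type method that, from a bound on the initial error and
Jacobians at sampled points, converges locally R-quadratically to every vertex
at which $F$ is strongly semismooth. The local error bound condition may fail,
and every generalized Jacobian at the solution may be singular. No weaker
condition on the directional derivative suffices: any other directional
derivative, with one zero component appended, is shared by a family of uniquely
solvable systems on which no algorithm using local information can guarantee
better than linear convergence.

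We then show that the local error bound condition and semismoothness at each
nearby solution suffice for local Q-superlinear convergence, whatever the shape
of the solution set. The method is deterministic, and apart from finitely many
safeguard steps it uses $O(n)$ Jacobians per iteration on average. For
Lipschitz monotone systems it converges globally. Finally, we consider
semismooth projection problems with a nonempty compact dual solution set. For
these we prove that the two-step strategy of Hu, Im, Li and Wolkowicz can
satisfy a quadratic one-step estimate only if the error bound holds.
\end{abstract}

\section{Introduction}

The local theory of Newton-type methods rests on two kinds of hypotheses. The
first is nonsingularity of the generalized Jacobians at a solution
\cite{Kummer,QiSun}. The second is the local error bound condition, which
allows nonisolated solutions. It is sufficient for smooth systems
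\cite{YF,FanYuan}, while the results for nonsmooth systems add further
assumptions \cite{FFH,CD}. This leaves two basic questions. What is the weakest
hypothesis under which a semismooth system can be solved superlinearly? And is
the error bound by itself enough?

Our starting point is the work of Hu, Im, Li and Wolkowicz \cite{HILW} on the
nearest doubly stochastic matrix problem. They group dual points into
polyhedral equivalence classes, move to a vertex of the current class, and take
a Newton step there. Their aim is quadratic convergence in the absence of the
error bound, and they propose extending the strategy to other problems. Their
system is piecewise affine, however. So, contrary to Theorem~4.3 of the 2021
preprint, it does satisfy the error bound; see \cite{Robinson} and
\cite[Lemma~3]{DFL}. We show in Section~\ref{sec:twostep} that this reflects a
general limitation of the strategy.

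The notion of a vertex is nevertheless the right one. We extend it to all
semismooth systems and prove that it is the exact first-order condition for
superlinear solvability. We also answer the second question affirmatively. Both
of our methods use the fact that a solution nearly satisfies the Newton
equation written at \emph{every} nearby point. Several such equations can
determine the solution even though each one is singular.

\subsection{Preliminaries}

Throughout, $F:\R^n\to\R^m$ is locally Lipschitz and $Z=F^{-1}(0)$. Vector
norms are Euclidean, matrix norms are spectral, and $B(y,r)$ is a closed ball.
Arithmetic is exact.

\subsubsection{Projection Problems and Optimality Conditions}

Our main examples come from the best approximation problem
\begin{equation}\label{eq:proj}
\min\left\{\tfrac12\norm{x-\hat x}^2 \,:\, Ax=b,\ x\in\cK\right\},
\end{equation}
where $\cK$ is a closed convex set with metric projection $\Pi_\cK$. If
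\begin{equation}\label{eq:dual}
F(y):=A\,\Pi_\cK(\hat x+A^Ty)-b=0,
\end{equation}
then $\Pi_\cK(\hat x+A^Ty)$ solves \eqref{eq:proj}. This $F$ is the Lipschitz
gradient of a convex function. The set $Z$ is nonempty and compact under the
constraint qualification $b\in\operatorname{int}(A\cK)$. In the nearest doubly
stochastic matrix problem, $\cK$ is the nonnegative orthant and $Ax=b$ lists
the row and column sum constraints, with one redundant constraint removed.

\subsubsection{Semismoothness and Error Bounds}

Let $\partial F$ be Clarke's generalized Jacobian \cite{Clarke}. The map $F$ is
\emph{semismooth} at $y$ if it is directionally differentiable there and
\begin{equation}\label{eq:ss}
\sup_{V\in\partial F(x)}\norm{F(x)+V(y-x)-F(y)}=o(\norm{x-y})
\quad\text{as }x\to y.
\end{equation}
It is \emph{$\alpha$-semismooth} at $y$, where $0<\alpha\le1$, if the right
side is $O(\norm{x-y}^{1+\alpha})$. The case $\alpha=1$ is \emph{strong}
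semismoothness. These are pointwise properties, and no uniformity in $y$ is
assumed. Locally Lipschitz semialgebraic maps are semismooth \cite{BDL}. The
projections onto polyhedra and onto the semidefinite cone are strongly
semismooth \cite{SunSun}.

\begin{definition}[error bound]
The map $F$ satisfies the \emph{error bound with exponent} $\theta\in(0,1]$
near $\bar y\in Z$ if, for some $\kappa$,
\begin{equation}\label{eq:eb}
\dist(y,Z)\le\kappa\norm{F(y)}^\theta\quad\text{for all $y$ near $\bar y$}.
\end{equation}
The case $\theta=1$ is the \emph{local error bound condition}.
\end{definition}

An \emph{evaluation} at $x$ returns $F(x)$ and one matrix in $\partial F(x)$.
In Section~\ref{sec:vertex} we require this matrix to be $F'(x)$ for almost
every $x$. By the following known fact, this is automatic for semismooth maps.

\begin{lemma}\label{lem:ae}
If $F$ is semismooth at every point of an open set, then
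$\partial F(x)=\{F'(x)\}$ for almost every $x$ in that set.
\end{lemma}
\begin{proof}
Fix a coordinate vector $e$ and $\epsilon>0$. By \eqref{eq:ss}, the diameter of
$\partial F(y+te)e$ tends to zero as $t\downarrow0$. So on each line parallel
to $e$, the points $x$ where $\partial F(x)e$ has diameter at least $\epsilon$
are isolated from the right, and hence countable. Now apply Fubini's theorem.
\end{proof}

\begin{remark}
The closest results in the literature are the following.
\begin{enumerate}
\item The LP-Newton method \cite{FFH} converges quadratically under the error
bound together with conditions relating a single linearization to the solution
set. Charisopoulos and Davis \cite{CD} combine a bundle of linearizations with
a linearly convergent fallback. They obtain superlinear convergence from the
error bound and an estimate like \eqref{eq:ss} that is \emph{uniform} over
nearby solutions. This settles isolated solutions, but the uniform estimate
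already fails for $F(t)=\max\{t,0\}$. Section~\ref{sec:eb} adopts their
combination of a bundle and a fallback, and removes the uniformity.
\item Ding, Feng and Li \cite{DFL} extend the vertex selection of \cite{HILW}
to all polyhedral projection problems and globalize it.
\item For nonlinear semidefinite programs, Feng, Ding and Li \cite{FDL} obtain
quadratic convergence under conditions that provide just one nonsingular
generalized Jacobian. They reach it by a correction step that uses the
structure of the cone. Section~\ref{sec:vertex} needs neither such structure
nor a nonsingular element.
\item For smooth systems without the error bound, Newton-type methods converge
linearly from large sets of starting points under a $2$-regularity condition
\cite{IKS}. For isolated roots of polynomial systems, deflation restores the
quadratic rate by using higher derivatives \cite{LVZ}.
\end{enumerate}
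\end{remark}

\subsection{Contributions}
\begin{enumerate}
\item Given a small enough bound on the initial error, a sampled Newton method
converges with R-order $1+\alpha$ to any vertex at which $F$ is
$\alpha$-semismooth. The expected number of evaluations per iteration is
bounded (Theorem~\ref{thm:vertex}).
\item Among conditions on the directional derivative that are unaffected by
appending a zero component, the vertex condition is the weakest that guarantees
superlinear solvability. The lower bound covers all randomized algorithms that
use local information (Theorem~\ref{thm:lower} and Corollary~\ref{cor:iff}).
\item The local error bound condition and pointwise semismoothness give
Q-superlinear convergence, locally in general and globally for Lipschitz
monotone maps (Theorem~\ref{thm:super}). For $\alpha$-semismooth maps, any
exponent $\theta>1/(1+\alpha)$ gives an R-order greater than one, and this
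threshold is sharp (Theorem~\ref{thm:order} and Corollary~\ref{cor:sharp}).
\item Suppose that \eqref{eq:dual} is semismooth and $Z$ is nonempty and
compact. If a move within the equivalence class followed by a Newton step
satisfies a quadratic estimate near $Z$, then the local error bound condition
holds (Theorem~\ref{thm:twostep}).
\end{enumerate}

\section{A Newton-Type Method for Vertex Solutions}\label{sec:vertex}

In this section we define vertices and show that they can be computed at a fast
rate. No error bound is assumed.

\subsection{Vertices}

Let $F$ be semismooth at $y^*\in Z$, and write
\[
H(z):=F'(y^*;z)=\lim_{r\downarrow0}F(y^*+rz)/r .
\]
The map $H$ is Lipschitz and positively homogeneous. Since $F$ is locally
Lipschitz, the limit is uniform on bounded sets.

\begin{definition}[vertex]
The \emph{lineality space} of $H$ is
\[
\cL(H):=\{d\in\R^n \,:\, H(z+td)=H(z)\text{ for all }z\in\R^n,\ t\in\R\}.
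\]
The solution $y^*$ is a \emph{vertex} if $\cL(H)=\{0\}$.
\end{definition}

The next result compares this notion with the usual hypotheses and explains its
name.

\begin{prop}\label{prop:vertex}
\begin{enumerate}
\item If the cone $H^{-1}(0)$ contains no line through the origin, then $y^*$
is a vertex. In particular, an isolated solution that satisfies the local error
bound condition is a vertex.
\item If $F$ is the gradient of a convex function, then the cone condition in
item 1 is also necessary.
\item For the nearest doubly stochastic matrix problem, $y^*$ is a vertex if,
and only if, it is a vertex of the polytope $Z$.
\end{enumerate}
\end{prop}
\begin{proof}
If $d\in\cL(H)$, then $H(td)=H(0)=0$ for all $t$. At an isolated solution, the
local error bound gives $\norm z\le\kappa\norm{H(z)}$. This proves item 1.

Let $F=\nabla f$ with $f$ convex. The functions $(f(y^*+rz)-f(y^*))/r^2$
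converge to a convex function $h$ with $\nabla h=H$. If $H$ vanishes on a line,
then $h$ is constant on it. A finite convex function that is constant on a line
is constant on every parallel line. This proves item 2.

For item 3, put $w=\hat x+A^Ty^*$. Then $H(z)=A\xi$, where $\xi_i$ equals
$(A^Tz)_i$, $\max\{(A^Tz)_i,0\}$ or $0$ according as $w_i$ is positive, zero or
negative. Since $z^TH(z)=\norm\xi^2$, we have $H(d)=H(-d)=0$ exactly when
$(A^Td)_i=0$ for all $i$ with $w_i\ge0$. These indices label the constraints
that are active at $y^*$ in the polytope
$Z=\{y:(\hat x+A^Ty)_+=w_+\}$. Now use items 1 and 2.
\end{proof}

\begin{example}
The map $F(y)=(|y_1|+\max\{y_2,0\},\ y_2^3)$ is strongly semismooth, and its
only zero is the origin. The cone $H^{-1}(0)$ is a ray, so the origin is a
vertex. The local error bound fails along that ray, and every matrix in
$\partial F(0)$ has a zero row.
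\end{example}

\begin{example}\label{ex:sdp}
Project $\Diag(0,0,-1)$ onto the spectrahedron
$\{X\succeq0:2X_{23}-X_{11}=0\}$, which is strictly feasible. With
$\mu(y)=(\sqrt{1+4y^2}-1)/2$, the function in \eqref{eq:dual} is
\[
F(y)=\min\{y,0\}+\mu(y)\mu'(y)=\min\{y,0\}+2y^3+O(y^5).
\]
The unique solution $y^*=0$ is a vertex, and the local error bound fails.
Newton's method converges from the right with asymptotic ratio $2/3$.
\end{example}

\subsection{The Sampled Newton Step and its Convergence}

We draw points from a ball around the current iterate, as in gradient sampling
\cite{BLO}. We then solve all of their Newton equations together by least
squares.

\begin{algorithm}[H]
\caption{A Sampled Semismooth Newton Method}\label{alg:sample}
\begin{algorithmic}[1]
\STATE \textbf{Require:} point $y^0$, radius $r_0$, parameters $\alpha,N,\tau,\Gamma$
\FOR{$k=0,1,2,\ldots$}
\REPEAT
\STATE Draw $x_1,\ldots,x_N$ independently and uniformly from $B(y^k,r_k)$, and set $V_i=F'(x_i)$
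\UNTIL{$\frac1N\sum_iV_i^TV_i\succeq\tau^2I$}
\STATE Set $y^{k+1}=\argmin_y\sum_i\norm{F(x_i)+V_i(y-x_i)}^2$ and $r_{k+1}=\Gamma r_k^{1+\alpha}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $z$ be uniformly distributed on $B(0,1)$, and define $\sigma\ge0$ by
\[
\sigma^2:=\min_{\norm d=1}\E\norm{H'(z)d}^2 .
\]
This number plays the role of the smallest singular value of the Jacobian. The
matrices $F'(y^*+rz)$ need not converge pointwise as $r\downarrow0$. They do
converge weakly, and this is enough for a lower bound.

\begin{lemma}\label{lem:gram}
Let $y^*$ be a vertex. Then $\sigma>0$. Moreover, if $r$ is small enough,
$\norm{y-y^*}\le r/(2n)$, and $x$ is uniformly distributed on $B(y,r)$, then
\[
\E\left[F'(x)^TF'(x)\right]\succeq\tfrac14\sigma^2I .
\]
\end{lemma}
\begin{proof}
If $\sigma=0$, then some unit vector $d$ has $H'(z)d=0$ almost everywhere on
$B(0,1)$, and by homogeneity almost everywhere on $\R^n$. The Lipschitz map $H$
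is then constant on almost every line parallel to $d$. By continuity it is
constant on all of them, so $d\in\cL(H)$. This is a contradiction.

We claim that for all small $r$,
\begin{equation}\label{eq:centered}
\E\norm{F'(y^*+rz)d}^2\ge\sigma^2/2\quad\text{for all unit vectors }d.
\end{equation}
Otherwise the inequality fails along sequences $r_j\downarrow0$ and $d_j\to d$.
The maps $z\mapsto F(y^*+r_jz)/r_j$ have a common Lipschitz constant and
converge uniformly to $H$ on $B(0,1)$. Hence $F'(y^*+r_j\,\cdot)d_j$ converges
weakly in $L^2$ to $H'(\cdot)d$. Weak lower semicontinuity of the norm gives
$\E\norm{H'(z)d}^2\le\sigma^2/2$, which is impossible.

Finally, $B(y,r)$ contains $B(y^*,(1-\frac1{2n})r)$. This ball has relative
volume $(1-\frac1{2n})^n\ge\frac12$, and we apply \eqref{eq:centered} on it.
\end{proof}

\begin{theorem}\label{thm:vertex}
Let $F$ be $\alpha$-semismooth at a vertex $y^*$. Choose $L$ and $C$ so that,
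for all $x$ near $y^*$ and all $V\in\partial F(x)$,
\[
\norm V\le L,\qquad \norm{F(x)+V(y^*-x)}\le C\norm{x-y^*}^{1+\alpha}.
\]
There is $\bar r>0$, depending only on $F$, $y^*$, $L$ and $C$, with the
following property. Suppose that
\begin{equation}\label{eq:par}
0<\tau\le\frac\sigma3,\qquad N\ge\frac{32L^2}{\sigma^2}\log(2n),\qquad
\Gamma\ge\frac{5nC}\tau,\qquad 0<\Gamma r_0^\alpha\le\frac12,
\end{equation}
and that $2n\norm{y^0-y^*}\le r_0\le\bar r$. Then each iteration of
Algorithm~\ref{alg:sample} uses at most $2N$ evaluations in expectation, and
with probability one
\[
\norm{y^k-y^*}\le\frac{r_k}{2n},\qquad
r_k\le\Gamma^{-1/\alpha}\,2^{-(1+\alpha)^k}\qquad\text{for all }k.
\]
In particular, the convergence is R-quadratic when $\alpha=1$.
\end{theorem}
\begin{proof}
Choose $\bar r$ so that Lemma~\ref{lem:gram} applies for $r\le\bar r$ and the
bounds with $L$ and $C$ hold on $B(y^*,2\bar r)$. The numbers
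$u_k=\Gamma^{1/\alpha}r_k$ satisfy $u_0\le1/2$ and $u_{k+1}=u_k^{1+\alpha}$.
So the radii decrease and obey the stated bound.

Assume inductively that $\norm{y^k-y^*}\le r_k/(2n)$. We use the matrix
Chernoff inequality \cite{Tropp}: if $S$ is a sum of independent positive
semidefinite $n\times n$ matrices of norm at most $L^2$, and
$\E S\succeq\mu I$, then $\lambda_{\min}(S)\le\mu/2$ has probability at most
$n\exp(-\mu/(8L^2))$. By Lemma~\ref{lem:gram} we may take $\mu=N\sigma^2/4$.
Thus, by \eqref{eq:par}, each batch passes the test with probability at least
$1/2$.

Consider the accepted batch. Let $W$ be the matrix obtained by stacking the
$V_i/\sqrt N$, and let $w$ be the vector obtained by stacking the
$(F(x_i)+V_i(y^*-x_i))/\sqrt N$. The smallest singular value of $W$ is at least
$\tau$, and $y^{k+1}-y^*=-(W^TW)^{-1}W^Tw$. Since
$\norm{x_i-y^*}\le\frac32r_k$,
\[
\norm{y^{k+1}-y^*}\le\frac{\norm w}\tau\le\frac{9C}{4\tau}\,r_k^{1+\alpha}
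\le\frac{r_{k+1}}{2n}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:free}
The constants $\sigma$, $L$ and $C$ need not be known. The choice
$\tau=r_0^{\alpha/4}$, $\Gamma=r_0^{-\alpha/2}$, $N=\lceil\log(1/r_0)\rceil$
satisfies \eqref{eq:par} for all sufficiently small $r_0$.
\end{remark}

\section{A Newton-Type Method for Arbitrary Solution Sets}\label{sec:eb}

A solution set need not contain a vertex, even when the error bound holds. In
this section we assume an error bound and place no restriction on $Z$.
Evaluations may return any element of $\partial F$.

The difficulty is that \eqref{eq:ss} holds at each solution with its own
modulus. The usual analysis compares an iterate with its nearest solution,
which changes at every step. We compare it with the \emph{limit} of the
iterates. The steps are arranged so that a failed Newton attempt forces this
limit to lie well inside the region that was searched. Semismoothness at that
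one point then shows that late attempts cannot fail.

\subsection{The Bundle Step}

Given a center $y$, a weight $\lambda>0$ and an integer $J$, we generate points
$x_1=y,x_2,\ldots,x_J$ by
\begin{equation}\label{eq:bundle}
x_{j+1}=\argmin_xq_j(x),\qquad
q_j(x):=\lambda^2\norm{x-y}^2+\sum_{i=1}^j\norm{F(x_i)+V_i(x-x_i)}^2,
\end{equation}
where $V_i\in\partial F(x_i)$. Thus $x_2$ is the Levenberg--Marquardt iterate,
and each later point accounts for one more linearization. The
\emph{attempt} with parameters $(R,\epsilon,\lambda,J)$ \emph{succeeds} if some
$x_j\in B(y,R)$ has $\norm{F(x_j)}\le\epsilon$. It then returns that point.

The determinant argument in the next proof is the elliptical potential argument
from the analysis of recursive least squares; see, e.g., \cite{APS}.

\begin{lemma}\label{lem:bundle}
Suppose that there is a point $z\in B(y,R/2)$ such that
\begin{equation}\label{eq:witness}
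\norm V\le L\quad\text{and}\quad
\norm{F(x)+V(z-x)}\le\frac{\lambda R}{2\sqrt J}
\qquad\text{for all }x\in B(y,R),\ V\in\partial F(x).
\end{equation}
Then $x_1,\ldots,x_J\in B(y,R)$, and
\[
\min_{j\le J}\norm{F(x_j)}\le\lambda R\left(1+JL^2/\lambda^2\right)^{n/(2J)}.
\]
\end{lemma}
\begin{proof}
Put $M_j=\lambda^2I+\sum_{i\le j}V_i^TV_i$. Let $0\le j<J$, and suppose that
$x_1,\ldots,x_j\in B(y,R)$. Since $q_j$ is a quadratic with minimizer
$x_{j+1}$, condition \eqref{eq:witness} gives
\[
q_j(x_{j+1})+\norm{M_j^{1/2}(z-x_{j+1})}^2=q_j(z)\le\lambda^2R^2/2 .
\]
As $q_j(x_{j+1})\ge\lambda^2\norm{x_{j+1}-y}^2$, we get $x_{j+1}\in B(y,R)$.
So the display holds for every $j<J$.

Let $\nu_j=\norm{V_jM_{j-1}^{-1/2}}$. Then
\[
\norm{F(x_j)}\le\frac{\lambda R}2+\norm{V_j(z-x_j)}
\le\lambda R\left(\frac12+\frac{\nu_j}{\sqrt2}\right)
\le\lambda R\sqrt{1+\nu_j^2}.
\]
On the other hand, $\det M_j\ge(1+\nu_j^2)\det M_{j-1}$. Therefore
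\[
\prod_{j=1}^J(1+\nu_j^2)\le\frac{\det M_J}{\det M_0}
\le\left(1+JL^2/\lambda^2\right)^n,
\]
and it remains to take the smallest factor.
\end{proof}

\subsection{The Safeguard Step}

We treat two settings together.
\begin{description}
\item[(L)] On an open neighborhood $U$ of a solution $\bar y$, the map $F$ is
$L$-Lipschitz and satisfies \eqref{eq:eb}. The point $y^0$ is sufficiently
close to $\bar y$.
\item[(M)] The map $F$ is monotone and $L$-Lipschitz on $U=\R^n$, the set $Z$
is nonempty, and \eqref{eq:eb} holds near each solution with the same exponent
$\theta$. The point $y^0$ is arbitrary.
\end{description}
We may assume that $L\ge1$. At a point $y$ with $\rho=\norm{F(y)}>0$, the
\emph{safeguard} returns the first point $G(y)$ of the following list that
satisfies $\norm{F(G(y))}\le\rho/32$.

In setting (L), for $i=1,2,\ldots$ we list the points of
$y+2^{-i}\rho\,\mathbb Z^n$ in $B(y,2^i\rho^\theta)$. Let $y$ be near $\bar y$.
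Rounding a nearest solution to the grid shows that the search ends once
$2^i\ge\kappa+32L\sqrt n$. Hence, for a constant $K_0$,
\begin{equation}\label{eq:safe}
\norm{G(y)-y}\le K_0\norm{F(y)}^\theta .
\end{equation}

In setting (M), we list the extragradient iterates
$x\mapsto x-\frac1{2L}F(x-\frac1{2L}F(x))$ that start from $y$. They converge
to a solution, and their distance to each solution is nonincreasing
\cite{Korpelevich}. Hence $\norm{G(y)-y}\le2\dist(y,Z)$, and \eqref{eq:safe}
holds near each solution.

From now on we write $\rho_k=\norm{F(y^k)}$. The algorithms stop if $\rho_k=0$,
and our statements concern infinite runs.

\begin{lemma}\label{lem:conv}
Suppose that $\rho_{k+1}\le\rho_k/32$ for all $k$, and that each step either is
a safeguard step or has length at most $Q_k$, where $\sum_kQ_k<\infty$. In
setting (L), suppose also that this sum tends to zero as $y^0\to\bar y$. Then
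$y^k$ converges to some $y^*\in Z\cap U$, and for some $K_0$ the estimate
\eqref{eq:safe} holds at $y^k$ for all large $k$.
\end{lemma}
\begin{proof}
In setting (L), as long as the iterates stay where \eqref{eq:safe} holds, the
length of their path is at most
$\sum_kQ_k+K_0\sum_k(32^{-k}\rho_0)^\theta$. This is small when $y^0$ is close
to $\bar y$. So the iterates never leave a small ball around $\bar y$, and they
converge. The limit is a solution because $\rho_k\to0$.

In setting (M), we have $\norm{y^{k+1}-z}\le\norm{y^k-z}+Q_k$ for every
$z\in Z$. Thus $\norm{y^k-z}$ converges for every $z\in Z$. The sequence has a
cluster point $y^*$, which lies in $Z$. Taking $z=y^*$ gives $y^k\to y^*$.
\end{proof}

\subsection{Superlinear Convergence}

Here $\theta=1$. The modulus in \eqref{eq:ss} is unknown, so the method works
with levels $l=1,2,\ldots$. A higher level searches a larger ball and asks for
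a smaller residual.

\begin{algorithm}[H]
\caption{A Bundle Semismooth Newton Method}\label{alg:bundle}
\begin{algorithmic}[1]
\STATE \textbf{Require:} point $y^0$, Lipschitz bound $L\ge1$; set $K=1$ and $i_{-1}=0$
\FOR{$k=0,1,2,\ldots$}
\STATE For $l=i_{k-1}+1,\,i_{k-1},\ldots,1$, until the first success, run the attempt at $y^k$ with
\[
R=8^lK\rho_k,\qquad\epsilon=32^{-(l+1)}\rho_k,\qquad
\lambda=\frac{(\epsilon/R)^2}{L\sqrt{3n}},\qquad J=2n
\]
\IF{some level $l$ succeeds}
\STATE Let $y^{k+1}$ be the returned point, and set $i_k=l$
\ELSE
\STATE Set $y^{k+1}=G(y^k)$ and $i_k=0$; double $K$ if $\norm{y^{k+1}-y^k}>K\rho_k$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:super}
Assume (L) or (M) with $\theta=1$, and let $F$ be semismooth at each point of
$Z\cap U$. Then the iterates of Algorithm~\ref{alg:bundle} converge
Q-superlinearly to a solution. The safeguard is used only finitely often, and
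the attempts in the first $k$ iterations use at most $4nk$ evaluations.
\end{theorem}
\begin{proof}
Put $Q_k=8^{i_k}K\rho_k$, with the value that $K$ has at the start of iteration
$k$. From one iteration to the next, the level rises by at most one and $K$ at
most doubles. Also $\rho_{k+1}\le32^{-(i_k+1)}\rho_k$. Hence $Q_0\le8\rho_0$
and
\begin{equation}\label{eq:Q}
Q_{k+1}\le\tfrac12\,32^{-i_k}Q_k .
\end{equation}
By Lemma~\ref{lem:conv}, $y^k\to y^*\in Z\cap U$. By \eqref{eq:safe}, $K$ is
doubled only finitely often. After the last doubling, every step has length at
most $Q_k$, including the safeguard steps. So for all large $k$,
\begin{equation}\label{eq:tail}
\norm{y^k-y^*}\le2Q_k .
\end{equation}

We claim that each fixed level $l$ fails only finitely often. Suppose that it
fails at a late iteration $k$. Then $i_k<l$, and \eqref{eq:tail} gives
$\norm{y^k-y^*}\le R/4$, where $R=8^lK\rho_k$. The weight $\lambda$ of this
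attempt does not depend on $k$, whereas $R\to0$. By semismoothness at $y^*$,
condition \eqref{eq:witness} therefore holds with $z=y^*$ once $k$ is large.
Lemma~\ref{lem:bundle} then provides a point of $B(y^k,R)$ with residual at
most
\[
\lambda R\left(3nL^2/\lambda^2\right)^{1/4}=\epsilon .
\]
So the attempt succeeded, which is a contradiction. This proves the claim.

After the last failure of the levels $1,\ldots,l$, we have
$i_k\ge\min\{l,i_{k-1}+1\}$. Hence $i_k\to\infty$, and the safeguard is used
finitely often. By \eqref{eq:Q} and \eqref{eq:tail},
\[
\norm{y^{k+1}-y^*}\le32^{-i_k}Q_k=4^{-i_k}K\rho_k
\le4^{-i_k}KL\norm{y^k-y^*},
\]
which is Q-superlinear convergence. Finally, iteration $k$ makes at most
$i_{k-1}-i_k+2$ attempts. The first $k$ of these numbers sum to at most $2k$.
\end{proof}

\subsection{The Order of Convergence}

If $\alpha$ and $\theta$ are known, then one attempt per iteration is enough,
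and we can allow $\theta<1$. Let $1<p<\theta(1+\alpha)$. Choose
$\beta\in(0,\theta)$, $\gamma\in(0,\alpha)$ and a positive integer $c$ such
that
\begin{equation}\label{eq:exp}
\beta\bigl(1+\gamma(1-1/c)\bigr)>p .
\end{equation}
Note that $\beta>1/2$. For example, when $\alpha=\theta=1$ we may take $p=3/2$,
$\beta=\gamma=0.9$ and $c=4$.

\begin{algorithm}[H]
\caption{The Bundle Method with Fixed Exponents}\label{alg:fixed}
\begin{algorithmic}[1]
\STATE \textbf{Require:} point $y^0$, parameters $p,\beta,\gamma,c$
\FOR{$k=0,1,2,\ldots$}
\STATE Run the attempt at $y^k$ with $R=\rho_k^\beta$, $\epsilon=\min\{\rho_k^p,\rho_k/32\}$, $\lambda=R^\gamma$, $J=cn$
\STATE Let $y^{k+1}$ be the returned point if the attempt succeeds, and $G(y^k)$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:order}
Assume (L) or (M). Let $F$ be $\alpha$-semismooth at each point of $Z\cap U$,
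with $\theta(1+\alpha)>1$. Then the iterates of Algorithm~\ref{alg:fixed}
converge to a solution $y^*$. For all large $k$ the attempt succeeds, and
\[
\rho_{k+1}\le\rho_k^p,\qquad\norm{y^k-y^*}\le\tfrac54\rho_k^\beta .
\]
If $\theta=1$, then for every $q<1+\alpha$ the parameters can be chosen so that
$\norm{y^{k+1}-y^*}=O(\norm{y^k-y^*}^q)$.
\end{theorem}
\begin{proof}
Put $R_k=\rho_k^\beta$. Since $\beta>1/2$, we have $R_{k+1}\le R_k/5$. So
Lemma~\ref{lem:conv} applies with $Q_k=R_k$, and $y^k\to y^*\in Z\cap U$. Since
$\beta<\theta$, a late safeguard step has length at most $R_k/4$. Hence
$\norm{y^k-y^*}\le\frac54R_k$ for all large $k$.

Suppose that the attempt fails at a late iteration $k$. The safeguard is then
used, so
\[
\norm{y^k-y^*}\le\tfrac14R_k+\tfrac54R_{k+1}\le\tfrac12R_k .
\]
On $B(y^k,R_k)$ we have $\norm{F(x)+V(y^*-x)}=O(R_k^{1+\alpha})$. This is
$o(\lambda R_k)$ because $\gamma<\alpha$. Thus Lemma~\ref{lem:bundle} applies
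with $z=y^*$. It provides a point of $B(y^k,R_k)$ with residual
$O(R_k^{1+\gamma(1-1/c)})$, which is $o(\rho_k^p)$ by \eqref{eq:exp}. For large
$k$ this contradicts the failure.

Finally, $\norm{y^{k+1}-y^*}\le\frac54(L\norm{y^k-y^*})^{p\beta}$. When
$\theta=1$, the product $p\beta$ can be taken arbitrarily close to $1+\alpha$.
\end{proof}

The map \eqref{eq:dual} is monotone and Lipschitz. The two theorems therefore
give global methods for projection problems, with no assumption of strict
complementarity or nondegeneracy.

\begin{corollary}
Suppose that \eqref{eq:dual} is solvable and satisfies the local error bound
condition near each solution. If $\cK$ is semialgebraic, then
Algorithm~\ref{alg:bundle} converges Q-superlinearly from every starting point.
If $\cK$ is a product of polyhedra and semidefinite cones, then
Algorithm~\ref{alg:fixed} converges from every starting point with any
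prescribed Q-order less than two. \qed
\end{corollary}

\section{Necessity of the Assumptions}

In this section we show that neither the vertex condition nor the inequality
$\theta(1+\alpha)>1$ can be relaxed. We then return to the two-step method of
\cite{HILW}.

\subsection{A Lower Bound for All Local Algorithms}

A \emph{local algorithm} receives an input $(y^0,r_0)$ and queries points
$x^1,x^2,\ldots$. Each query is chosen by a measurable, possibly random, rule
from the input and the earlier answers. The answer at $x^k$ is the germ of $F$
at $x^k$, so it includes the generalized Jacobian and all derivatives that
exist. We count the iterates of the algorithm among its queries.

For a system with a unique solution $y^*$, put
$e_k=\min_{i\le k}\norm{x^i-y^*}$. An input is \emph{valid} if
$2n\norm{y^0-y^*}\le r_0$. The algorithm is \emph{locally superlinear} on $F$
if $e_k^{1/k}\to0$ almost surely for every valid input with $r_0$ small enough.

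The following proof hides the solution in a random sequence of nested balls, a
device that is classical in information-based complexity \cite{NY}. The point
is that this can be done along a lineality direction without destroying
semismoothness.

\begin{theorem}\label{thm:lower}
Let $F$ be $\alpha$-semismooth at its unique zero $0$. Suppose that some unit
vector $d$ satisfies
\begin{equation}\label{eq:flat}
\sup_{V\in\partial F(y)}\norm{Vd}=O(\norm y^\alpha)\quad\text{as }y\to0 .
\end{equation}
Then for every local algorithm there is a bi-Lipschitz homeomorphism $\Phi$ of
$\R^n$ such that $\tilde F=F\circ\Phi$ has the following properties.
\begin{enumerate}
\item It is $\alpha$-semismooth at its unique zero $y^*$, and
$\tilde F'(y^*;\cdot)=F'(0;\cdot)$.
\item There are valid inputs with arbitrarily small $r_0$ for which, almost
surely, $\liminf_ke_k^{1/k}\ge1/64$.
\end{enumerate}
\end{theorem}
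\begin{proof}
Let $\omega_1,\omega_2,\ldots$ be independent uniform signs. Define
\[
\ell_j=8^{-j},\qquad c_0=0,\qquad c_{j+1}=c_j+\tfrac14\omega_{j+1}\ell_j,
\qquad B_j=B(c_jd,\ell_j).
\]
The two possible balls $B_{j+1}$ are disjoint, and both lie in
$B(c_jd,3\ell_j/8)$. Let $a=\lim_jc_j$ and $y^*=ad$. Fix a smooth function
$\varphi$ that equals $1$ on $B(0,1/2)$, vanishes outside $B(0,1)$, and has
$\norm{\nabla\varphi}\le3$. Set
\[
\chi(y)=\sum_{j\ge0}(c_{j+1}-c_j)\,\varphi\!\left(\frac{y-c_jd}{\ell_j}\right),
\qquad\Phi(y)=y-\chi(y)d .
\]
The gradients of the summands are supported on disjoint annuli, so $\chi$ is
$\frac34$-Lipschitz. Thus $\Phi$ is a bi-Lipschitz homeomorphism, and it is a
smooth local diffeomorphism away from $y^*$. Also $\chi(y^*)=a$, so
$\Phi(y^*)=0$.

We verify item 1 for every choice of signs. Let $r=\norm{y-y^*}>0$ and
$x=\Phi(y)$. Both $x$ and $\Phi'(y)(y-y^*)$ differ from $y-y^*$ by a multiple
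of $d$ of length at most $r$. Every element of $\partial\tilde F(y)$ has the
form $V\Phi'(y)$ with $V\in\partial F(x)$, and
\[
\norm{\tilde F(y)-V\Phi'(y)(y-y^*)}\le\norm{F(x)-Vx}+2r\norm{Vd}
=O(r^{1+\alpha}).
\]
By \eqref{eq:flat} and the mean value theorem \cite{Clarke}, we also have
$\tilde F(y)-F(y-y^*)=O(r^{1+\alpha})$. So the directional derivatives agree.

For item 2, fix $j$ and the random choices of the algorithm. Give it the valid
input $(c_jd,2n\ell_j)$, and reveal $\omega_1,\ldots,\omega_j$. At each query
$x$, reveal further signs one at a time until the number $D$ of revealed signs
satisfies $x\notin B_D$. Outside $B_D$ the map $\Phi$ depends only on
$\omega_1,\ldots,\omega_D$. So the revealed signs determine the answer, and the
other signs remain independent and uniform.

Given the past, a query lies in $B_{D+i}$ with probability at most $2^{-i}$.
The number of signs that it reveals is therefore conditionally dominated by a
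geometric variable with mean two. Let $D_k$ be the number of signs revealed
after $k$ queries. By the strong law of large numbers,
$\limsup_kD_k/k\le2$ almost surely. The first $k$ queries lie outside
$B_{D_k}$, so $e_k\ge\frac12\,8^{-D_k}$. Hence $\liminf_ke_k^{1/k}\ge1/64$
almost surely. By Fubini's theorem, some fixed sequence of signs has this
property for all $j$ and almost all random choices of the algorithm.
\end{proof}

Condition \eqref{eq:flat} holds, for instance, for every $C^{1,\alpha}$ map
whose Jacobian at the solution is not injective. It also yields our
characterization. Let $H:\R^n\to\R^m$ be Lipschitz and positively homogeneous.
Denote by $\cF_\alpha(H)$ the class of locally Lipschitz maps
$\R^n\to\R^{m+1}$ that have a unique zero, are $\alpha$-semismooth there, and
have directional derivative $(H,0)$ there.

\begin{corollary}\label{cor:iff}
Some local algorithm is locally superlinear on every member of $\cF_\alpha(H)$
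if, and only if, $\cL(H)=\{0\}$.
\end{corollary}
\begin{proof}
If $\cL(H)=\{0\}$, then use Algorithm~\ref{alg:sample} with the parameters of
Remark~\ref{rem:free}. Each batch is accepted with conditional probability at
least $1/2$. So almost surely the first $k$ iterations use $O(k)$ queries, and
Theorem~\ref{thm:vertex} gives $e_k^{1/k}\to0$.

Conversely, let $d\in\cL(H)$ be a unit vector. Wherever $H$ is differentiable,
$H'(y)y=H(y)$ and $H'(y)d=0$. These identities extend to all of
$\partial H(y)$ by taking limits and convex combinations. Hence
$F(y)=(H(y),\norm y^{1+\alpha})$ belongs to $\cF_\alpha(H)$ and satisfies
\eqref{eq:flat}. Now apply Theorem~\ref{thm:lower}.
\end{proof}

\begin{corollary}\label{cor:sharp}
No local algorithm is locally superlinear on all uniquely solvable systems that
are $\alpha$-semismooth at the solution and satisfy the error bound with
exponent $1/(1+\alpha)$.
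\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} to $F(y)=\norm y^{1+\alpha}$. A bi-Lipschitz
change of variables preserves the exponent of the error bound.
\end{proof}

\subsection{Two-Step Methods and the Local Error Bound Condition}
\label{sec:twostep}

Let $F$ be the gradient of a convex function. A \emph{two-step update} of $y$
is a point $y^+=\tilde y+s$ such that
\begin{equation}\label{eq:twostep}
F(\tilde y)=F(y),\qquad s^TVs\le-F(y)^Ts\quad\text{for some }V\in\partial F(\tilde y).
\end{equation}
The first condition allows every move within the equivalence classes of
\cite{HILW}. The second holds for the Newton step $s=-V^{-1}F(y)$, and also for
its damped, regularized and pseudoinverse versions. No bound on $\norm{V^{-1}}$
is assumed.

\begin{theorem}\label{thm:twostep}
Let $F=\nabla f$ be Lipschitz and semismooth on $\R^n$, with $f$ convex and $Z$
nonempty and compact. Suppose that there are $C,\delta>0$ such that every $y$
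near $Z$ has a two-step update with
\[
\dist(y^+,Z)\le C\dist(y,Z)^{1+\delta}.
\]
Then the local error bound condition holds near $Z$.
\end{theorem}
\begin{proof}
We work in the space of residuals, where each class is a single point. We may
assume that $\min f=0$. Since $Z$ is compact, the conjugate $f^*$ is finite
near $0$, and $\partial f^*(v)=F^{-1}(v)$ is bounded and upper semicontinuous
there \cite{Rockafellar}. Let $h_Z$ be the support function of $Z$, and put
\[
g=f^*-h_Z\ge0,\qquad\psi(t)=\max\{\dist(y,Z):\norm{F(y)}\le t\}.
\]
The function $\psi$ is nondecreasing and tends to zero as $t\downarrow0$. We
must show that $\psi(t)=O(t)$. Fix a small $t_0>0$ with
$4C\psi(t_0)^\delta\le1/2$.

\emph{Step 1: $g$ controls $\psi$.} Let $y\notin Z$ and $v=F(y)$, with
$\norm v\le t$. Let $u$ be the unit vector pointing from $\Pi_Z(y)$ to $y$.
Then $u^Ty=h_Z(u)+\dist(y,Z)$. Since $y\in\partial f^*(v)$ and $h_Z$ is
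sublinear,
\[
f^*(v+tu)\ge h_Z(v)+tu^Ty\ge h_Z(v+tu)+t\dist(y,Z).
\]
On each ray, $g$ is convex and nonnegative with $g(0)=0$, so it is
nondecreasing. Therefore
\begin{equation}\label{eq:psi}
t\,\psi(t)\le\max_{\norm u=1}g(2tu).
\end{equation}

\emph{Step 2: almost every residual leaves no choice.} A Lipschitz map sends
null sets to null sets. By the area formula \cite{EG}, it also sends the set
where its Jacobian is singular to a null set. So, by Lemma~\ref{lem:ae}, for
almost every small $v$ each $y\in F^{-1}(v)$ has $\partial F(y)=\{V\}$ with
$V\succ0$. The convex set $F^{-1}(v)$ is then the single point $y$. By upper
semicontinuity, all $y'\in F^{-1}(v')$ satisfy
\begin{equation}\label{eq:inverse}
y'=y+V^{-1}(v'-v)+o(\norm{v'-v})\quad\text{as }v'\to v.
\end{equation}
Call such a residual $v$ \emph{regular}. For almost every unit vector $u$, the
residual $tu$ is regular for almost every $t\in(0,t_0)$. Fix such a $u$.

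\emph{Step 3: a differential inequality.} The right derivative of
$t\mapsto g(tu)$ is
\[
\eta(t)=\max\{u^Ty:F(y)=tu\}-h_Z(u).
\]
It is nondecreasing, and $0\le\eta\le\psi$. Suppose that $tu$ is regular, with
$y$ and $V$ as in Step 2. Then $\eta'(t)=u^TV^{-1}u$ by \eqref{eq:inverse}. In
\eqref{eq:twostep} we must have $\tilde y=y$, and the Cauchy--Schwarz
inequality gives $-u^Ts\le t\,u^TV^{-1}u$. Hence
\[
\eta(t)-t\eta'(t)\le u^T(y+s)-h_Z(u)\le\dist(y^+,Z)\le C\psi(t)^{1+\delta}.
\]
The singular part of the distributional derivative of $\eta$ is nonnegative.
Integrating the derivative of $\eta(t)/t$ therefore gives, for $0<t\le t_0$,
\begin{equation}\label{eq:ray}
\frac{g(tu)}{t^2}\le\frac{\eta(t)}t\le\frac{\psi(t_0)}{t_0}
+C\int_t^{t_0}\frac{\psi(\xi)^{1+\delta}}{\xi^2}\,d\xi .
\end{equation}
By continuity of $g$, the resulting bound on $g(tu)/t^2$ holds for every unit
vector $u$.

\emph{Step 4: conclusion.} Put $w(t)=\psi(t)/t$. By \eqref{eq:psi} and
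\eqref{eq:ray},
\[
w(t)\le4w(t_0)+4C\int_t^{t_0}\frac{\psi(\xi)^\delta}\xi\,w(\xi)\,d\xi
\]
for $t\le t_0/2$. For $t_0/2\le t\le t_0$ the same inequality follows from the
monotonicity of $\psi$. Gronwall's inequality yields
\[
w(t)\le4w(t_0)\exp\left(4C\int_t^{t_0}\frac{\psi(\xi)^\delta}\xi\,d\xi\right).
\]
By the choice of $t_0$, this first gives $\psi(t)=O(\sqrt t)$. The integral is
then bounded as $t\downarrow0$, and so $\psi(t)=O(t)$.
\end{proof}

The quadratic estimate proved in \cite{HILW} thus implies the error bound for
the nearest doubly stochastic matrix problem. In Example~\ref{ex:sdp} no rule
for choosing two-step updates satisfies such an estimate, whereas
Algorithm~\ref{alg:sample} converges R-quadratically.

\section{Conclusion}

At the level of directional derivatives, a unique solution of a strongly
semismooth system can be computed superlinearly exactly when it is a vertex,
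and the rate is then R-quadratic. For arbitrary solution sets, the local error
bound condition and pointwise semismoothness are sufficient for a superlinear
rate. Both methods combine Newton equations from several points. On semismooth
projection problems with a compact dual solution set, a Newton step from a
chosen representative of the equivalence class cannot replace the error bound.

Our rates are asymptotic. In Section~\ref{sec:eb}, the iteration at which the
fast rate begins depends on the limit point. In the nonmonotone case, the
finitely many safeguard steps can have a cost exponential in $n$. We have not
tested the methods numerically. We also leave open the case of nonisolated
solutions for which neither the vertex condition nor the error bound of
Theorem~\ref{thm:order} holds.

\end{document}
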